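# Full Law Identification under Missing Data and Hilbert's Tenth Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A colluder in a missing data graph prevents non-parametric identification of the full law, but identifiability can return when the variables are categorical and their numbers of categories are suitably related. We determine which relations can occur. When the numbers of categories of the remaining variables may be chosen freely, the sets of category numbers that permit generic identification are exactly the recursively enumerable sets. Consequently, no algorithm, and thus no effective graphical criterion, can decide whether categorical variables are able to restore identifiability in a given graph. This holds without self-censoring or hidden variables. It also holds when it is known in advance that either almost every law is identified for some category numbers, or no law is identified for any. When unmeasured confounding is allowed, we prove the corresponding result for the target law.

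## 1 Introduction

When data are missing not at random (Rubin, 1976), different data generating processes may produce the same observations. Graphical missing data models (Fay, 1986; Mohan et al., 2013) state the assumptions that are meant to exclude this ambiguity. A central object in these models is the *full law*, the joint distribution of the data variables and their response indicators. Its identifiability is equivalent to the possibility of imputing from the correct conditional distribution in every missingness pattern (Karvanen and Tikka, 2024).

The non-parametric problem has a simple solution. The full law of a missing data directed acyclic graph (DAG) is identifiable exactly when the graph has no self-censoring edge $X\to R_X$ and no colluder $X\to R_Y\leftarrow R_X$ (Bhattacharya et al., 2020; Nabi et al., 2020). As long as the state spaces are unrestricted, assuming faithfulness for the data variables does not change the answer (Karvanen, 2026).

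The negative half of this criterion only says that some laws on some state spaces are not identified. Many graphs that fail it become identifiable under rank or completeness assumptions. Such results are available for categorical outcomes (Ma et al., 2003), for self-censoring (Li et al., 2023) and, together with parametric assumptions, for criss-cross structures (Guo et al., 2023). The work closest to ours is that of Tikka and Karvanen (2024). In their basic colluder model, the full law is identified by a rank condition that can hold when $X$ has at most as many categories as $Y$. They also proposed a necessary and sufficient condition for general graphs, to be checked one colluder at a time.

These results call for a counterpart of the criterion of Nabi et al. (2020). In which graphs can categorical variables restore identifiability, and how must their numbers of categories be related?

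In this paper, we show that the first question is undecidable, and we characterize the possible answers to the second. For every recursively enumerable set of integer tuples, we construct a missing data DAG that can be made generically identifiable exactly when the category numbers of some designated variables belong to the set. Conversely, every set that arises in this way is recursively enumerable. In the positive case, the full law is obtained from linear equations under rank conditions on the observed data law. In the negative case, no law is identified even locally, so no rank, completeness or faithfulness assumption can help. Along the way, we show that the condition of Tikka and Karvanen (2024) is in general neither sufficient nor necessary.

Undecidability is known for conditional independence implication over unbounded state spaces (Kühne and Yashfe, 2022; Li, 2023). Those proofs encode a computation in a specially structured distribution. Here the distribution is generic, and the computation is carried by the numbers of categories alone. The situation also differs from that of linear structural causal models, where generic identifiability can be decided from the graph in polynomial space (Dörfler et al., 2024). Our proof uses matrix inversion with proxy variables (Kuroki and Pearl, 2014; Miao et al., 2018), an identity of Robinson (1949), and the solution of Hilbert's tenth problem.

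Section 2 fixes the notation. Section 3 presents two small models that exhibit the phenomena behind the construction. The main theorem is proved in Section 4 and extended to unmeasured confounding and the target law in Section 5. Section 6 gives examples, and Section 7 discusses the scope of the results.

## 2 Notation and Definitions

Sets of variables and their values are written in bold. The *data variables* consist of fully observed variables $\mathbf O$ and partially observed variables $\mathbf X$. Each $X\in\mathbf X$ has a binary response indicator $R_X$ and a proxy $X^*$, which equals $X$ if $R_X=1$ and NA otherwise. Note that $X^*$ determines $R_X$.

A *missing data DAG* $\mathcal G$ is a DAG on $\mathbf O\cup\mathbf X\cup\mathbf R$ in which no response indicator is a parent of a data variable. Proxies have no children and are left out of the graph. The *full law* is $p(\mathbf O,\mathbf X,\mathbf R)$, the *target law* is $p(\mathbf O,\mathbf X)$, and the *observed data law* is $p(\mathbf O,\mathbf X^*,\mathbf R)$.

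Let $\mathbb N_2=\{2,3,\dots\}$. A *category assignment* $k$ gives each data variable $V$ a number of categories $k(V)\in\mathbb N_2$. For a set of data variables we write $k(\mathbf A)=\prod_{V\in\mathbf A}k(V)$. The model $(\mathcal G,k)$ consists of the strictly positive full laws on these state spaces that factorize according to $\mathcal G$. Its parameters are the conditional probabilities of each vertex given its parents.

**Definition 1 (Identifiability).** The full law is *identified at* $p$ if no other law in $(\mathcal G,k)$ has the same observed data law as $p$. It is *generically identifiable* if it is identified at every $p$ outside the zero set of some non-zero polynomial in the parameters. It is *nowhere identifiable* if every neighborhood of every $p$ in the model contains a different law with the same observed data law. The definitions for the target law are obtained by comparing target laws in place of full laws.

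Generic identifiability is the usual notion for discrete latent structures (Allman et al., 2009). Full rank conditions and faithfulness define open sets of parameters. Hence they cannot help in a nowhere identifiable model, even if they are imposed on all competing laws.

A set is *recursively enumerable* if some algorithm lists its elements. We use two classical results.

* **The DPRM theorem** (Davis et al., 1961; Matiyasevich, 1970). For every recursively enumerable set $\mathcal S$ of $n$-tuples of non-negative integers, there is a polynomial $P$ with integer coefficients such that $\mathbf x\in\mathcal S$ if and only if $P(\mathbf x,\mathbf y)=0$ for some tuple $\mathbf y$ of non-negative integers. In particular, the solvability of polynomial equations in non-negative integers is undecidable.
* **Tarski's theorem** (Tarski, 1951). The first-order theory of the ordered field of real numbers has quantifier elimination and is decidable.

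## 3 Two Colluder Models

Theorem 2 of Tikka and Karvanen (2024) examines each colluder $X\to R_Y\leftarrow R_X$ separately. It requires that $R_X$ and $Y$ are independent given all other data variables and indicators. It also requires rank $k(X)$ for a $k(Y)\times k(X)$ matrix formed from the distribution of $Y$ given $X$ and the other variables in the complete cases. The following models show what such a condition misses.

### 3.1 A Model Where Categories Multiply

Consider the DAG with the edges $X\to Y\leftarrow Z$ and with edges from $X,Z,R_X,R_Z$ to $R_Y$. This is Figure 2(e) of Tikka and Karvanen (2024). The target law is identified because $X\perp R_X$, $Z\perp R_Z$ and $Y\perp\mathbf R\mid X,Z$. The mechanism of $R_Y$ satisfies

$$
p(Y=y,R_Y=1\mid r_X,r_Z)=\sum_{x,z}p(x,z,y)\,p(R_Y=1\mid x,z,r_X,r_Z).
$$

If $k(X)k(Z)\le k(Y)$, these equations generically have a unique solution.

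Otherwise there is a function $h\neq0$ with $\sum_{x,z}p(x,z,y)h(x,z)=0$ for all $y$. Adding a small multiple of $h$ to $p(R_Y=1\mid x,z,R_X=0,R_Z=0)$ leaves the observed data law unchanged. Thus the full law is nowhere identifiable for binary variables, although both colluders generically pass the separate checks.

### 3.2 A Model Where NA Is a Category

Consider next the DAG with the edges $X\to Y$, $X\to R_Y$ and $X\to R_Z\leftarrow R_X$. The variable $Z$ is isolated, so the matrix associated with the colluder has rank one and the check fails.

All parameters other than $p(R_Z\mid X,R_X=0)$ are directly identified, and

$$
p(Y^*=y^*,R_Z=1\mid R_X=0)=\sum_x p(x)\,p(y^*\mid x)\,p(R_Z=1\mid x,R_X=0).
$$

There are $k(Y)+1$ equations, because $y^*$ may be NA, and $p(y^*\mid x)$ is an arbitrary positive stochastic matrix. The full law is therefore generically identifiable if $k(X)\le k(Y)+1$. Otherwise a null vector shows as above that it is nowhere identifiable.

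## 4 Colluders and Category Inequalities

The first model produces a product of category numbers and the second produces an increment by one. We now show that these two operations suffice to express all polynomial equations, and that they can be combined freely within one graph.

### 4.1 Category Inequalities

**Definition 2 (Category system).** A *category system* $\Sigma$ on a finite set of variables $\mathbf W$ is a list of inequalities

$$
k(\mathbf A_j)\le k(\mathbf B_j)+1,\qquad j=1,\dots,N, \tag{1}
$$

where $N\ge1$ and the sets $\mathbf A_j,\mathbf B_j\subseteq\mathbf W$ are non-empty and may overlap. The unknowns are the numbers $k(W)\in\mathbb N_2$ for $W\in\mathbf W$. A subset of $\mathbb N_2^n$ is *expressible* if it is the projection of the solution set of a category system onto $n$ of the unknowns.

**Lemma 1.** *Every recursively enumerable set $\mathcal S\subseteq\mathbb N_2^n$ is expressible. The category system can be computed from a polynomial that represents $\mathcal S$ in the sense of the DPRM theorem.*

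*Proof.* We denote the unknowns by small letters, all ranging over $\mathbb N_2$. Expressible relations are closed under conjunction and existential quantification.

*Monomials.* Let $a$ and $b$ each be a non-empty product of distinct unknowns, and let $t$ be a new unknown. Because $t\ge2$, the inequality $ta\le tb+1$ is equivalent to $a\le b$. In particular, equality of unknowns is expressible, so repeated factors can be replaced by equal copies. Hence $a\le b$ and $a\le b+1$ are expressible for all non-constant monomials $a$ and $b$ with coefficient one, and so is $z=xy$.

*The constant two.* We have $x=2$ if and only if some $y$ satisfies $y\le x+1$ and $x^3\le y^2$. Indeed, $2^3\le3^2$, whereas $x^3>(x+1)^2$ for $x\ge3$. Thus 2 may be used as a factor.

*Strict inequality.* We claim that $x<y$ if and only if there are $u$ and $v$ with

$$
2v^2\le u^2\quad\text{and}\quad xu^2\le 2yv^2 .
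$$

Since $\sqrt2$ is irrational, the first inequality is always strict. The second then gives $xu^2<yu^2$. Conversely, if $x<y$, the interval $[\sqrt2,\sqrt{2y/x}\,]$ contains a fraction $u/v$, which we may write with $u,v\ge2$.

*Successor.* The relation $y=x+1$ is the conjunction of $x<y$ and $y\le x+1$. It follows that every constant in $\mathbb N_2$ is expressible.

*Addition.* Following Robinson (1949), we have $x+y=z$ if and only if

$$
(xz+1)(yz+1)=z^2(xy+1)+1 ,
$$

since the two sides differ by $z(x+y-z)$. This equation uses only products and successors.

Finally, let $P(\mathbf x,\mathbf y)$ represent $\mathcal S$. After replacing each $y_i$ by $y_i-2$, we may let the $y_i$ range over $\mathbb N_2$. Write $P=P_+-P_-$, where $P_+$ and $P_-$ have non-negative coefficients. Both sides of the equation $2P_++2=2P_-+2$ are built by sums and products from unknowns and constants in $\mathbb N_2$. Introducing an unknown for each intermediate value gives the required system. ∎

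### 4.2 The Graph of a Category System

The models of Section 3 cannot simply be joined together. A variable that occurs in several inequalities has several neighbors and several response indicators as children, and all of these carry information about it. The construction below controls this information.

Let $\Sigma$ be given by (1). By adding an unused variable to $\mathbf W$ if necessary, we may assume that $\mathbf A_j\ne\mathbf W$ for all $j$. Put $\ell=3N-1$.

All data variables of the DAG $\mathcal G_\Sigma$ are partially observed. The *main variables* $\mathbf M$ are the members of $\mathbf W$, further variables $\mathbf U=\{U_1,\dots,U_\ell\}$, and two variables $Z_j$ and $K_j$ for each inequality. We write $\mathbf T=\mathbf W\cup\mathbf U$, and we call the response indicators $\mathbf R_{\mathbf M}$ of the main variables the *main indicators*. In addition, each inequality has three *test indicators* $C_j$, $D_j$ and $E_j$. The edges are listed in Table 1.

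| Vertex | Parents in $\mathbf M$ | Parents in $\mathbf R_{\mathbf M}$ |
|---|---|---|
| member of $\mathbf T$ | none | none |
| $Z_j$ | $\mathbf A_j\cup\mathbf B_j$ | none |
| $K_j$ | $\mathbf T$ | none |
| $R_{Z_j}$ | $\mathbf A_j$ | none |
| any other main indicator | none | none |
| $C_j$ | $\mathbf A_j\cup\mathbf U\cup\{K_j\}$ | all except $R_{Z_j}$ and $R_{K_j}$ |
| $D_j$ | $(\mathbf A_j\setminus\mathbf B_j)\cup\mathbf U\cup\{Z_j\}$ | $R_{Z_j}$ |
| $E_j$ | $\mathbf T$ | all except $R_{K_j}$ |

*Table 1: The missing data DAG $\mathcal G_\Sigma$.*

The graph is acyclic and has no self-censoring edges. The test indicators have no children. For a test indicator $S$, we denote its parents in $\mathbf M$ by $\mathbf P_S$ and its parents in $\mathbf R_{\mathbf M}$ by $\mathbf Q_S$.

Each test indicator is the response indicator of an isolated data variable of its own, like $Z$ in Section 3.2. The distribution of such a variable is identified, and its proxy is independent of the other variables given its indicator. We may therefore ignore these variables, whatever their numbers of categories. The observed data law then becomes the joint distribution of $\mathbf M^*$ and the test indicators.

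The roles of the vertices are as follows. The indicator $D_j$ enforces $k(Z_j)\le k(\mathbf B_j)$, and $C_j$ enforces $k(\mathbf A_j)\le k(Z_j)+1$. The other $\ell$ test indicators multiply the number of equations available for $C_j$ by $2^\ell$, which is offset by the parents $\mathbf U$. The variable $K_j$ makes the coefficients of these equations identifiable. Finally, $E_j$ forces $K_j$ to have so many categories that the equations with $K_j^*=\mathrm{NA}$ are too few to matter.

**Lemma 2.** *Let $k$ be any category assignment for $\mathcal G_\Sigma$ whose restriction to $\mathbf W$ violates $\Sigma$. Then the full law is nowhere identifiable.*

*Proof.* We first show that for some $j$, one of the following inequalities fails:

$$
\begin{aligned}
&\text{(i)} && k(Z_j)\le k(\mathbf B_j),\\
&\text{(ii)} && k(\mathbf W)\,k(\mathbf U)\le 2^\ell\,(k(K_j)+1),\\
&\text{(iii)} && k(\mathbf A_j)\,k(\mathbf U)\,k(K_j)\le 2^\ell\,(k(Z_j)+1)(k(K_j)+1).
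\end{aligned}
$$

Suppose that all three hold for a given $j$, and put $a=k(\mathbf A_j)$, $z=k(Z_j)$ and $c=k(K_j)$. Since $k(\mathbf U)\ge2^\ell$, inequality (ii) gives $a<k(\mathbf W)\le c+1$, and (iii) gives $ac\le(z+1)(c+1)$. If $z+1\le a-1$, then $ac\le(a-1)(c+1)$, which means that $c+1\le a$, a contradiction. Hence $a\le z+1\le k(\mathbf B_j)+1$, which is the $j$th inequality of $\Sigma$. This proves the claim.

Now fix a law $p$ in the model, a test indicator $S$, and a non-zero function $h$ of $\mathbf P_S$. Add $\varepsilon h$ to $p(S=1\mid\mathbf P_S,\mathbf Q_S=\mathbf 0)$ and subtract it from the complementary probability. For all sufficiently small $\varepsilon\neq0$, this gives a different law in the model.

Let $\mathbf m$, $\mathbf r$ and $\boldsymbol\sigma$ denote values of $\mathbf M$, of $\mathbf R_{\mathbf M}$ and of the $\ell$ test indicators other than $S$. Because $S$ has no children, the probability of $(\mathbf m,\mathbf r,\boldsymbol\sigma,S=1)$ changes by

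$$
\varepsilon\,h(\mathbf m)\,\mathbb 1\{\mathbf r_{\mathbf Q_S}=\mathbf 0\}\,\nu(\mathbf m,\mathbf r,\boldsymbol\sigma), \tag{2}
$$

where $\nu(\mathbf m,\mathbf r,\boldsymbol\sigma)=p(\mathbf m,\mathbf r,\boldsymbol\sigma)$. The probability of $(\mathbf m,\mathbf r,\boldsymbol\sigma,S=0)$ changes by the opposite amount. The observed data law is therefore unchanged if

$$
\sum_{\mathbf m\text{ compatible with }\mathbf m^*}h(\mathbf m)\,\nu(\mathbf m,\mathbf r,\boldsymbol\sigma)=0 \tag{3}
$$

for every $\boldsymbol\sigma$ and every value $\mathbf m^*$ of the proxies whose response pattern $\mathbf r$ has $\mathbf r_{\mathbf Q_S}=\mathbf 0$. It remains to find $S$ for which this homogeneous linear system has a solution $h\ne0$.

If (ii) fails, take $S=E_j$. All main proxies except $K_j^*$ are NA in (3). There are thus $2^\ell(k(K_j)+1)$ equations for $k(\mathbf W)k(\mathbf U)$ unknowns, and a non-zero solution exists.

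If (iii) fails, take $S=C_j$. Now only $Z_j^*$ and $K_j^*$ vary among the main proxies. The right-hand side of (iii) is the number of equations and the left-hand side is the number of unknowns, so again a non-zero solution exists.

If (i) fails, take $S=D_j$ and fix a value $\mathbf a'$ of $\mathbf A_j\setminus\mathbf B_j$. There is a function $g\ne0$ such that $\sum_z p(Z_j=z\mid\mathbf a',\mathbf b)g(z)=0$ for all values $\mathbf b$ of $\mathbf B_j$. Let $h=g(Z_j)\,\mathbb 1\{\mathbf A_j\setminus\mathbf B_j=\mathbf a'\}$. The only child of $Z_j$ is $D_j$, so $\nu$ is the product of $p(z\mid\mathbf A_j\cup\mathbf B_j)$ and a factor that does not involve $z$. Since $Z_j$ is missing in (3), we may sum over $z$ first, and this sum is zero. ∎

### 4.3 Identification of the Full Law

The bound of Lemma 2 is attained.

**Lemma 3.** *Let $k$ be a solution of $\Sigma$, and extend it by setting $k(U_i)=2$, $k(Z_j)=k(\mathbf B_j)$ and $k(K_j)=k(\mathbf T)$. Then the full law of $(\mathcal G_\Sigma,k)$ is generically identifiable.*

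*Proof.* We recover the parameters in four steps under rank conditions, and then show that these conditions hold generically.

*Step 1: the main variables and indicators.* The distributions of the parentless indicators are observed. Moreover, $p(R_{Z_j}\mid\mathbf A_j)=p(R_{Z_j}\mid\mathbf A_j,\mathbf R_{\mathbf A_j}=\mathbf 1)$. Hence $p(\mathbf R_{\mathbf M}\mid\mathbf M)$ is identified, and so is

$$
p(\mathbf m)=\frac{p(\mathbf m,\mathbf R_{\mathbf M}=\mathbf 1)}{p(\mathbf R_{\mathbf M}=\mathbf 1\mid\mathbf m)} .
$$

In each of the remaining steps, $\mathbf q$ denotes an arbitrary value of $\mathbf Q_S$, where $S$ is the test indicator under consideration.

*Step 2: the indicator $D_j$.* Let $\mathbf t$ be a value of $\mathbf T$, with components $\mathbf a'$, $\mathbf b$ and $\mathbf u$ on $\mathbf A_j\setminus\mathbf B_j$, $\mathbf B_j$ and $\mathbf U$. Since $Z_j\perp\mathbf R_{\mathbf M}\mid\mathbf T$,

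$$
p(D_j=1\mid\mathbf t,\mathbf R_{\mathbf T}=\mathbf 1,\mathbf q)=\sum_z p(Z_j=z\mid\mathbf a',\mathbf b)\,p(D_j=1\mid z,\mathbf a',\mathbf u,\mathbf q). \tag{4}
$$

The left-hand side is observed, and the last factor does not depend on $\mathbf b$. The mechanism of $D_j$ is thus determined if

**(R1)** for every $\mathbf a'$, the square matrix $\big(p(Z_j=z\mid\mathbf a',\mathbf b)\big)_{\mathbf b,z}$ is invertible.

*Step 3: the indicator $E_j$.* For every value $\kappa$ of $K_j$,

$$
p(\kappa,R_{K_j}=1,\mathbf q,E_j=1)=\sum_{\mathbf t}p(\kappa\mid\mathbf t)\,p(\mathbf t,R_{K_j}=1,\mathbf q)\,p(E_j=1\mid\mathbf t,\mathbf q). \tag{5}
$$

The left-hand side is observed, and the middle factor is positive and known from Step 1. The mechanism of $E_j$ is thus determined if

**(R2)** the square matrix $\big(p(K_j=\kappa\mid\mathbf t)\big)_{\kappa,\mathbf t}$ is invertible.

*Step 4: the indicator $C_j$.* Let $\mathbf Y_j$ consist of $Z_j^*$ and the $\ell$ test indicators other than $C_j$. The only child of $K_j$ is $C_j$, which implies $K_j\perp(\mathbf Y_j,\mathbf R_{\mathbf M})\mid\mathbf T$. Therefore

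$$
p(\kappa,R_{K_j}=1,\mathbf q,\mathbf y)=\sum_{\mathbf t}p(\kappa\mid\mathbf t)\,p(\mathbf t,R_{K_j}=1,\mathbf q,\mathbf y). \tag{6}
$$

The left-hand side is observed, so (R2) determines $p(\mathbf t,R_{K_j}=1,\mathbf q,\mathbf y)$. Multiplying this by $p(\kappa\mid\mathbf t)$ and summing over $\mathbf W\setminus\mathbf A_j$, we obtain the matrix

$$
H_{j,\kappa,\mathbf q}(\mathbf y;\mathbf a,\mathbf u)=p(\mathbf A_j=\mathbf a,\mathbf u,\kappa,R_{K_j}=1,\mathbf q,\mathbf y),
$$

with rows indexed by $\mathbf y$ and columns by $(\mathbf a,\mathbf u)$. Because $C_j$ has no children,

$$
p(\kappa,R_{K_j}=1,\mathbf q,\mathbf y,C_j=1)=\sum_{\mathbf a,\mathbf u}H_{j,\kappa,\mathbf q}(\mathbf y;\mathbf a,\mathbf u)\,p(C_j=1\mid\mathbf a,\mathbf u,\kappa,\mathbf q). \tag{7}
$$

The mechanism of $C_j$ is thus determined if

**(R3)** every matrix $H_{j,\kappa,\mathbf q}$ has full column rank.

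Suppose that $p$ satisfies (R1)–(R3) for all $j$, and let $p'$ be any law in the model with the same observed data law. By Step 1, the matrices in (R1) and (R2) are the same for $p$ and $p'$. By (6), so are the matrices in (R3). Equations (4), (5) and (7) then give $p'=p$.

*Genericity.* There are finitely many matrices in (R1)–(R3), and their entries are polynomials in the parameters. It suffices to find, separately for each matrix, one parameter value at which it has full column rank. This value may lie on the boundary of the parameter space. Each matrix then has a maximal minor that is a non-zero polynomial, and the product of these minors is the polynomial required by Definition 1.

The matrices in (R1) and (R2) can be chosen to be permutation matrices.

For (R3), the inequality $k(\mathbf A_j)\le k(\mathbf B_j)+1=k(Z_j)+1$ provides an injection $\varphi$ from the values of $\mathbf A_j$ to the values of $Z_j^*$, including NA. Both $Z_j$ and $R_{Z_j}$ have $\mathbf A_j$ among their parents, so we can make them deterministic functions of $\mathbf A_j$ such that $Z_j^*=\varphi(\mathbf A_j)$. Let the $\ell$ test indicators other than $C_j$ copy the binary variables $U_1,\dots,U_\ell$, one each. Let all other conditional distributions be uniform.

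As $R_{Z_j}\notin\mathbf Q_{C_j}$, every event $(\mathbf a,\mathbf u,\kappa,R_{K_j}=1,\mathbf q)$ has positive probability. Column $(\mathbf a,\mathbf u)$ of $H_{j,\kappa,\mathbf q}$ therefore has exactly one non-zero entry, in row $(\varphi(\mathbf a),\mathbf u)$. Different columns give different rows, so the rank is full. ∎

We can now state the main result.

**Theorem 1.** *Let $\mathcal S\subseteq\mathbb N_2^n$ be recursively enumerable. There is a missing data DAG without self-censoring edges, with designated variables $X_1,\dots,X_n$, that has the following properties.*

*(a) If $(k(X_1),\dots,k(X_n))\in\mathcal S$, the full law is generically identifiable for some numbers of categories of the other variables.*

*(b) If $(k(X_1),\dots,k(X_n))\notin\mathcal S$, the full law is nowhere identifiable for all numbers of categories of the other variables.*

*Conversely, for any missing data DAG and any designated variables, the tuples $(k(X_1),\dots,k(X_n))$ that extend to an assignment with a generically identifiable full law form a recursively enumerable set.*

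*Proof.* By Lemma 1, some category system $\Sigma$ expresses $\mathcal S$. The graph $\mathcal G_\Sigma$ satisfies (a) by Lemma 3 and (b) by Lemma 2.

For the converse, fix $\mathcal G$ and a complete assignment $k$. The observed data law is a polynomial function of the parameters. Hence the parameter values at which the full law is not identified form a set defined by a first-order formula over the reals. Such a set is semialgebraic, so it lies in the zero set of a non-zero polynomial exactly when its interior is empty. This is again a first-order statement, and it is decidable by Tarski's theorem. Running through all assignments $k$ enumerates the required tuples. ∎

Call a graph *restorable* if its full law is generically identifiable for some category assignment. Call it *irreparable* if its full law is nowhere identifiable for every category assignment.

**Corollary 1.** *The following hold for missing data DAGs without self-censoring edges.*

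*(a) No algorithm decides whether a graph is restorable, even if the graph is known to be either restorable or irreparable.*

*(b) The irreparable graphs are not recursively enumerable.*

*(c) There is no computable function $f$ such that every restorable graph with $v$ vertices is generically identifiable for some assignment with at most $f(v)$ categories per variable.*

*(d) There is one fixed graph with a variable $X$ for which no algorithm decides, given $k(X)$, whether the other numbers of categories can be chosen so that the full law is generically identifiable.*

*Proof.* Apply Lemma 1 with $n=0$ to a polynomial equation. By Lemmas 2 and 3, this computes a graph that is restorable if the equation has a solution in non-negative integers and irreparable otherwise. Part (a) follows from the DPRM theorem.

An enumeration of the irreparable graphs would give an enumeration of the unsolvable equations. The solvable equations can also be enumerated, so solvability would be decidable. This proves (b).

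A bound as in (c) would leave finitely many assignments to examine. Each can be decided as in the proof of Theorem 1, which contradicts (a). For (d), apply Theorem 1 to a recursively enumerable set that is not decidable. ∎

Part (a) shows that the result does not depend on our choice of generic identifiability as the goal. It applies equally to local identifiability, to identifiability on some open set, and to identifiability at a single positive law. By part (b), no effective collection of forbidden structures and derivation rules can produce exactly the irreparable graphs.

## 5 Unmeasured Confounding and the Target Law

In $\mathcal G_\Sigma$, the target law is always identified by Step 1 above. Tikka and Karvanen (2024) also raised the questions of how categorical variables affect the target law and how they affect colluding paths in acyclic directed mixed graphs (ADMGs). We show that colluding paths of the form $X\to S\leftrightarrow R_X$ carry our construction over to the target law. The model of a missing data ADMG is here the set of strictly positive full laws that satisfy its m-separation statements.

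Let $\mathcal G'_\Sigma$ be obtained from $\mathcal G_\Sigma$ as follows. Delete the isolated variables that belong to the test indicators, and regard $C_j$, $D_j$ and $E_j$ as fully observed binary data variables, called *test variables*. For each test variable $S$ and each $R\in\mathbf Q_S$, replace the edge $R\to S$ by $R\leftrightarrow S$.

Let $\boldsymbol\Delta$ consist of the main indicators and the test variables. These vertices are binary and childless, and all bidirected edges lie within $\boldsymbol\Delta$. For such a graph, the factorization criterion of Evans and Richardson (2014) takes the following form (see also Drton and Richardson, 2008). A law satisfies the m-separation statements if and only if $p(\mathbf M)$ factorizes according to the DAG on $\mathbf M$ and there are functions $\theta_{\boldsymbol\Lambda}$ such that

$$
p(\boldsymbol\Gamma=\mathbf 1\mid\mathbf m)=\prod_{\boldsymbol\Lambda}\theta_{\boldsymbol\Lambda}(\mathbf m_{\operatorname{pa}(\boldsymbol\Lambda)})\qquad\text{for all }\boldsymbol\Gamma\subseteq\boldsymbol\Delta. \tag{8}
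$$

The product runs over the connected components $\boldsymbol\Lambda$ of the bidirected graph induced on $\boldsymbol\Gamma$.

By inclusion–exclusion, the moments (8) determine $p(\boldsymbol\Delta\mid\mathbf m)$. We use the values of the functions $\theta_{\boldsymbol\Lambda}$ and the conditional probabilities of the main variables as parameters. The full law is polynomial in these parameters, and the positive laws form an open set. We write $\theta_S$ for $\theta_{\{S\}}$.

**Theorem 2.** *Let $\mathcal S\subseteq\mathbb N_2^n$ be recursively enumerable. There is a missing data ADMG with binary fully observed variables and designated partially observed variables $X_1,\dots,X_n$ that has the following properties.*

*(a) If $(k(X_1),\dots,k(X_n))\in\mathcal S$, the target law is generically identifiable for some numbers of categories of the other partially observed variables.*

*(b) Otherwise the target law is nowhere identifiable for all such numbers.*

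*In particular, it is undecidable whether some numbers of categories of the partially observed variables make the target law of such an ADMG generically identifiable.*

*Proof.* Let $\Sigma$ express $\mathcal S$ and consider $\mathcal G'_\Sigma$. The test variables are pairwise non-adjacent. By (8), the target law therefore determines, and is determined by, $p(\mathbf M)$ and the functions $\theta_S(\mathbf P_S)=p(S=1\mid\mathbf P_S)$ of the test variables.

(a) Use the assignment of Lemma 3. The main indicators are pairwise non-adjacent, so $p(\mathbf M,\mathbf R_{\mathbf M})$ factorizes as in $\mathcal G_\Sigma$, and Step 1 is unchanged.

Equation (8) has two further consequences. First, the probability of $S=1$ given $\mathbf M$ and $\boldsymbol\Delta\setminus(\mathbf Q_S\cup\{S\})$ is $\theta_S(\mathbf P_S)$. Second, the law of $\boldsymbol\Delta\setminus\{C_j\}$ given $\mathbf M$ does not depend on $K_j$, so $K_j\perp(\mathbf Y_j,R_{K_j})\mid\mathbf T$.

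Equations (4)–(7) thus remain true when $\mathbf q$ is deleted from every term, that is, when we marginalize over $\mathbf Q_S$. They identify each $\theta_S$ under the corresponding conditions (R1)–(R3). In the law used to verify (R3), no test indicator depends on a main indicator, so that law also satisfies (8). Hence the rank conditions again hold generically.

(b) Fix a law in the model. Replace the single function $\theta_S$ by $\theta_S+\varepsilon h$, where $h\neq0$ is a function of $\mathbf P_S$. For small $\varepsilon\ne0$, this gives a law in the model with a different target law.

The moment (8) changes only if $\{S\}$ is a component of $\boldsymbol\Gamma$, which means that $S\in\boldsymbol\Gamma$ and $\boldsymbol\Gamma\cap\mathbf Q_S=\emptyset$. In that case it changes by $\varepsilon h\,p(\boldsymbol\Gamma\setminus\{S\}=\mathbf 1\mid\mathbf m)$. The same changes of moments result from adding (2) at $S=1$ and subtracting it at $S=0$, if we now put

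$$
\nu(\mathbf m,\mathbf r,\boldsymbol\sigma)=p(\mathbf m,\mathbf r_{\mathbf R_{\mathbf M}\setminus\mathbf Q_S},\boldsymbol\sigma).
$$

Since the moments determine the law, this is the change in the full law.

The proof of Lemma 2 now applies. Cases (ii) and (iii) only count equations in (3). Case (i) needs $\nu$ to be the product of $p(z\mid\mathbf A_j\cup\mathbf B_j)$ and a factor free of $z$, which follows from (8) because $D_j$ is the only child of $Z_j$. Thus $S$ and $h$ can be chosen so that the observed data law is unchanged.

The last assertion follows as in Corollary 1(a). ∎

## 6 Examples

Let $\mathbf W$ consist of four variables with $x$, $y$, $y'$ and $t$ categories, and consider the system

$$
tx\le tyy'+1,\qquad tyy'\le tx+1,\qquad ty\le ty'+1,\qquad ty'\le ty+1 .
$$

It states that $y=y'$ and $x=y^2$. Here $N=4$ and $\ell=11$, so $\mathcal G_\Sigma$ has $4+11+8+12=35$ data variables. Its full law can be made generically identifiable if the first variable has 4 or 9 categories. It is nowhere identifiable if that variable has 2, 3, 5, 6, 7 or 8 categories, however the other variables are categorized. Thus merging and splitting categories can each create or destroy identifiability.

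For a second example, apply Lemma 1 to the Pell equation $x^2=61y^2+1$, whose least positive solution has $x=1\,766\,319\,049$. The resulting graph is restorable. Yet its full law is nowhere identifiable for every assignment in which all variables have fewer categories than this. Checking binary and other small cases therefore cannot establish that a graph is irreparable.

Finally, Theorem 1 provides a graph in which identifiability can be restored exactly when the number of categories of a designated variable is prime.

## 7 Conclusion

We characterized the conditions on category numbers that can govern generic identifiability of the full law. Once auxiliary variables are allowed, they are exactly the recursively enumerable conditions. The graphs that are identifiable on all state spaces are described by two forbidden structures, but the graphs that can be made identifiable on some finite state spaces admit no decision procedure. With unmeasured confounding, the same obstruction applies to the target law.

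The additional category NA is essential to our reduction. If the term $+1$ is dropped from (1), taking logarithms gives a homogeneous system of linear inequalities. A positive solution can be taken to be rational and then integral, which yields category numbers that are powers of two. Solvability is then a linear programming problem.

The results do not prevent the analysis of a fully specified model, since generic identifiability is decidable when all category numbers are given. They also leave room for complete criteria in restricted classes of graphs. Our graphs have indicators with many parents and impose independence restrictions on the target law. We do not know whether the problem remains undecidable for graphs of bounded in-degree, for unrestricted target laws, or for graphs with self-censoring but no colluders. We also leave open whether Theorem 2 holds without bidirected edges.

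## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Bhattacharya, R., Nabi, R., Shpitser, I. and Robins, J. M. (2020). Identification in missing data models represented by directed acyclic graphs. *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, PMLR 115.

Davis, M., Putnam, H. and Robinson, J. (1961). The decision problem for exponential Diophantine equations. *Annals of Mathematics* 74, 425–436.

Dörfler, J., van der Zander, B., Bläser, M. and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B* 70, 287–309.

Evans, R. J. and Richardson, T. S. (2014). Markovian acyclic directed mixed graphs for discrete data. *Annals of Statistics* 42, 1452–1482.

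Fay, R. E. (1986). Causal models for patterns of nonresponse. *Journal of the American Statistical Association* 81, 354–365.

Guo, A., Zhao, J. and Nabi, R. (2023). Sufficient identification conditions and semiparametric estimation under missing not at random mechanisms. arXiv:2306.06443.

Karvanen, J. (2026). Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242.

Karvanen, J. and Tikka, S. (2024). Multiple imputation guided by full law and target law identifiability under the missing not at random assumption. arXiv:2410.18688.

Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101, 423–437.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69, 3493–3510.

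Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79. arXiv:2207.08535.

Ma, W.-Q., Geng, Z. and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *Journal of Multivariate Analysis* 87, 24–45.

Matiyasevich, Yu. V. (1970). Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR* 191, 279–282.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Mohan, K., Pearl, J. and Tian, J. (2013). Graphical models for inference with missing data. *Advances in Neural Information Processing Systems* 26.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: Completeness results. *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119.

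Robinson, J. (1949). Definability and decision problems in arithmetic. *Journal of Symbolic Logic* 14, 98–114.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63, 581–592.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Tikka, S. and Karvanen, J. (2024). Full law identification under missing data with categorical variables. arXiv:2402.05633.
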